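\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\X{{\mathcal X}}
\def\cE{{\mathcal E}}
\def\one{{\mathbf 1}}
\newtheorem{thm}{Theorem}

\title{Estimating the Self-Consistency of LLMs\\ from Early-Stopped Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
A majority vote over repeated calls to a large language model (LLM) is often cut short once one answer is clearly ahead. For example, \emph{Adaptive-Consistency} \cite{aggarwal} stops when the posterior probability that the leader is the model's preferred answer reaches a level $\gamma$. Nowak \cite{nowak} showed that the self-consistency error of an LLM can be estimated from $B$ calls with mean squared error $O(B^{-1/2})$, in an experiment that gives every prompt the same number of calls. This note asks whether a separate experiment is needed: \emph{how well can self-consistency be estimated from the logs of early-stopped votes?} We give an estimator that counts ties and removes the effect of stopping exactly, and we show that it is minimax up to logarithms for every rule that stops on the size of the lead. For Adaptive-Consistency we find the exact rate, which has a phase transition at $\gamma=\Phi(1)\approx 0.84$, where $\Phi$ is the standard normal distribution function. At that level, logs containing $B$ calls give mean squared error of order $(\log B)^2/B$. Every other level is worse by a power of $B$.

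For a fixed number of calls per prompt, the closest results are the optimal rates for learning a population of coin biases \cite{tian,vinayak}. When the analyst controls the sampling, multilevel Monte Carlo already gives error $O((\log B)^2/B)$ \cite{giles,giorgi}, and Lee and Valiant \cite{lee} design stopping rules for estimating the fraction of coins that favor heads. Here the stopping rule is imposed on the analyst, and we know of no earlier minimax rates for that problem. Our estimator applies the path-counting idea of Girshick, Mosteller and Savage \cite{gms}. Voting logs that are incomplete in a different way, retaining only correctness labels, are studied in \cite{gui}.
\medskip

We use the model of \cite{nowak}. The responses to a prompt $x\in\X$ are independent, equal to $+1$ with probability $p(x)$ and to $-1$ otherwise. For a distribution $q$ on the finite set $\X$, the target is
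$$\cE \ := \ \sum_{x\in\X}\cE(x)\,q(x) \ , \qquad \cE(x) \ := \ \min\{p(x),1-p(x)\} \ . $$
Write $\theta=2p(x)-1$, and let $\P_\theta$ and $\E_\theta$ refer to the responses to one prompt. Thus $\P_0$ describes a fair coin. Let $S_t$ be the sum of the first $t$ responses. A \emph{stopping rule} is given by thresholds $b_1,b_2,\dots\in[0,\infty]$, and it makes
$$\tau \ := \ \min\{t\geq1 : |S_t|\geq b_t\}$$
calls. The \emph{log} of the prompt is the sequence of these $\tau$ responses. Our bounds depend on the rule through
$$s(t) \ := \ \P_0(\tau\geq t) \ , $$
which is assumed to tend to $0$. We show below that $\P_\theta(\tau\geq t)\leq s(t)$ for all $\theta$. So logs are almost surely finite, and $\sum_{t\geq1} s(t)$ is the worst-case expected number of calls per prompt.

The data are the logs of $m$ prompts $x_1,\dots,x_m$ sampled independently from $q$. The \emph{minimax risk} of the rule is
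$$R_m \ := \ \inf_{\widehat\cE}\ \sup_{\X,q,p}\ \E[(\cE-\widehat\cE)^2] \ , $$
where $\widehat\cE$ ranges over all functions of the logs. We write $\lesssim$, $\gtrsim$ and $\asymp$ for bounds up to positive constant factors. These are absolute, except in Theorem~\ref{thm:sqrt} and its proof, where they depend on the rule.

The plug-in estimator of \cite{nowak} reports the fraction of votes in the minority. On stopped votes it is inconsistent. With $\gamma=0.95$, for instance, Adaptive-Consistency stops a fair coin at four votes to none with probability $1/8$, which causes a bias of at least $1/16$. We use the ties in the log instead. Let $A_k$ be the event $\{S_{2k}=0,\ \tau\geq 2k\}$, and let $D_k$ be the number of sequences in $\{-1,+1\}^{2k}$ for which it occurs. With the Catalan numbers $\mathrm{Cat}_{k-1}=\frac1k\binom{2k-2}{k-1}$ and an even horizon $n$, define
$$\widehat\cE_n(x) \ := \ \sum_{k=1}^{n/2}\frac{\mathrm{Cat}_{k-1}}{D_k}\,\one_{A_k} \ , \qquad
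\widehat\cE_n \ := \ \frac1m\sum_{i=1}^m\widehat\cE_n(x_i) \ . $$
The counts $D_k$ can be computed from Pascal's recursion with $O(n^2)$ additions.

\begin{thm}\label{thm:tie}
Take any stopping rule and any even $n\geq2$ with $s(n)>0$. For every value of $p(x)$, the estimator $\widehat\cE_n(x)$ has the same expectation as the plug-in estimator based on $n$ unstopped calls, and
$$\E[(\cE-\widehat\cE_n)^2] \ \leq \ \frac{1}{2\pi n}+\frac{C\,V(n)}{m} \ , \qquad V(n) \ := \ \sum_{t=1}^n\frac{1}{t^2s(t)} \ , $$
where $C$ is an absolute constant. If $s(t)>0$ for all $t$, then $\widehat\cE_\infty(x)$ is exactly unbiased for $\cE(x)$.
\end{thm}
So the bias of an $n$-call experiment is available even when almost all votes end long before the $n$th call. Stopping is paid for only in variance. As an example, the rule that stops at a lead of two uses at most four calls on average and has $D_k=2^k$. Adding $\frac12,\frac14,\frac14,\frac5{16},\dots$ at the successive ties gives an unbiased estimate of $\min\{p,1-p\}$. No fixed number of calls allows this, because the expectation would be a polynomial in $p$. The next theorem shows that the function $s$ also limits every other estimator.

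\begin{thm}\label{thm:all}
For every stopping rule, $m\geq3$, $t\geq1$, and even $n\geq2$ with $s(n)>0$,
\begin{equation}\label{eq:both}
\frac{1}{t\min\{t,\log m\}\,(1+m s(t))} \ \lesssim \ R_m \ \lesssim \ \frac{V(n)}{m}+\frac{1}{n\min\{n,\log(e+m s(n))\}} \ .
\end{equation}
Consequently,
\begin{equation}\label{eq:Q}
\frac{Q_m}{\log m} \ \lesssim \ R_m \ \lesssim \ Q_m\log m \ , \qquad Q_m \ := \ \max_{t\geq1}\frac{1}{t\,(1+m s(t))} \ .
\end{equation}
If $\E_0[\tau]<\infty$, then $mR_m\to\infty$.
\end{thm}
The last statement says that no rule of bounded expected cost permits the parametric rate $1/m$. For a fixed number $n$ of calls, \eqref{eq:both} gives $R_m\asymp 1/m+1/(n\min\{n,\log m\})$, in agreement with \cite{tian,vinayak}. For Wald's rule, which stops at a fixed lead $d\geq2$, it gives
\begin{equation}\label{eq:lead}
R_m \ \asymp \ \frac1m+\frac{1}{(d\log m)^2} \ ,
\end{equation}
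as we check at the end of the proof. The logs of that rule determine $\cE$, but only at a logarithmic rate.

Adaptive-Consistency behaves very differently. Under its uniform prior on $p(x)$, a lead of $y$ after $t$ calls gives the leader the posterior probability
$$\P\big(\mathrm{Bin}(t+1,\tfrac12)\leq (t+y)/2\big) \ = \ \Phi(y/\sqrt t)+O(t^{-1/2}) \ , $$
uniformly in $y$ by the Berry--Esseen theorem. The left side increases with $y$, is at most $3/4$ for $y\leq1$, and equals $3/4$ after the first call. So for $\gamma\leq3/4$ the rule makes a single call, and for $3/4<\gamma<1$ it has thresholds
\begin{equation}\label{eq:sqrt}
b_t>1 \quad\text{and}\quad b_t=z\sqrt t+O(1) \ ,
\end{equation}
with $z=\Phi^{-1}(\gamma)$. For $z>0$, let $\beta=\beta(z)>0$ be the principal eigenvalue of
\begin{equation}\label{eq:eigen}
\psi''(y)-y\,\psi'(y)+2\beta\,\psi(y)=0 \ , \qquad \psi(-z)=\psi(z)=0 \ .
\end{equation}
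It is strictly decreasing in $z$, and $\psi(y)=1-y^2$ shows that $\beta(1)=1$.

A system may also impose a \emph{cap} $N\leq\infty$, replacing $\tau$ by $\min\{\tau,N\}$. The budget constraint $mn=B$ of \cite{nowak} then becomes $m\sum_{t=1}^Ns(t)\leq B$, a bound on the worst-case expected number of calls. Let $R^*(B)$ be the infimum of the minimax risk over all $m$ and $N$ that satisfy it.

\begin{thm}\label{thm:sqrt}
For a rule satisfying \eqref{eq:sqrt} with $z>0$, and all large $m$ and $B$,
$$R_m \asymp \begin{cases} m^{-1/\beta} & z<1,\\[2pt] (\log m)/m & z=1,\\[2pt] 1/m & z>1,\end{cases}
\qquad
R^*(B) \asymp \begin{cases} B^{-1/\beta} & z<1,\\[2pt] (\log B)^2/B & z=1,\\[2pt] \big(B(\log B)^{1-\beta}\big)^{-1/(2-\beta)} & z>1.\end{cases}$$
\end{thm}
Up to logarithms,
$$R^*(B) \ \approx \ B^{-1/(1+|\beta-1|)} \ , $$
so the unique best level is $\gamma=\Phi(1)$: stop when the lead reaches one standard deviation. At lower levels too few long votes survive to resolve the nearly tied prompts. At higher levels those prompts use up the budget. The level $\gamma=0.95$ has $\beta\approx0.25$ and gives about $B^{-0.57}$. As $\gamma\to1$ we have $\beta\to0$, and the exponents approach those of the split $m,n\propto\sqrt B$ in \cite{nowak}. The case $z=1$ attains the upper end of \eqref{eq:Q} and Wald's rule attains the lower end, so neither logarithm there can be removed.
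\bigskip

\begin{proof}[Proof of Theorem~\ref{thm:tie}]
We start with a standard total positivity argument \cite{karlin}. For nonnegative vectors $v,v'$ indexed by the nonnegative integers of one parity, write $v\preceq v'$ if $v(j)v'(i)\leq v(i)v'(j)$ whenever $i<j$. This relation is preserved when $v$, or both vectors, are multiplied by $\one\{\cdot<b\}$. It is also preserved by the transition matrix $M$ of $|S_t|$ under $\P_0$. Indeed, for $y<y'$,
\begin{align*}
&(vM)(y)(v'M)(y')-(vM)(y')(v'M)(y)\\
&\qquad=\ \sum_{i<j}\big(v(i)v'(j)-v(j)v'(i)\big)\big(M_{iy}M_{jy'}-M_{iy'}M_{jy}\big) \ \geq \ 0 \ ,
\end{align*}
because $M_{iy'}M_{jy}\neq0$ would force $y'\leq i+1\leq j-1\leq y$.

Let $a_t(y)=\P_0(|S_t|=y,\ \tau\geq t)$. With $b_0=\infty$, these vectors obey
\begin{equation}\label{eq:rec}
a_{t+1} \ = \ \big(a_t\,\one\{\cdot<b_t\}\big)M \ ,
\end{equation}
so by induction $a_t\preceq\P_0(|S_t|=\cdot)$. Let $F$ be nondecreasing. Multiplying the defining inequalities by $F(j)-F(i)$ and summing over $i<j$ gives
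\begin{equation}\label{eq:mono}
\E_0[F(|S_t|);\ \tau\geq t] \ \leq \ s(t)\,\E_0[F(|S_t|)] \ .
\end{equation}
The likelihood ratio of $\P_\theta$ to $\P_0$ on the first $t$ responses is
$$\Lambda_t(\theta) \ = \ (1+\theta)^{(t+S_t)/2}(1-\theta)^{(t-S_t)/2} \ . $$
Its average over the two signs of $S_t$ is nondecreasing in $|S_t|$. The event $\{\tau\geq t\}$ is unchanged when all responses are flipped, so \eqref{eq:mono} gives $\P_\theta(\tau\geq t)\leq s(t)$, as claimed earlier. Taking $F=-\one\{\cdot=0\}$ gives
\begin{equation}\label{eq:f}
f_k \ := \ \P_0(A_k) \ = \ 4^{-k}D_k \ \geq \ s(2k)\,\P_0(S_{2k}=0) \ \gtrsim \ \frac{s(2k)}{\sqrt{k+1}} \ .
\end{equation}
In particular, the estimator is well defined.

Next we compute its mean. Put $u=4p(1-p)$, $H_k=\one_{A_k}/f_k$ (so $H_0=1$), and $\alpha_k=4^{-k}\mathrm{Cat}_{k-1}\asymp k^{-3/2}$. Every tied sequence of length $2k$ has probability $(u/4)^k$. Hence $\E_\theta[H_k]=u^k$ and
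$$\widehat\cE_n(x)=\sum_{k=1}^{n/2}\alpha_kH_k \ , \qquad \E_\theta[\widehat\cE_n(x)]=\sum_{k=1}^{n/2}\alpha_ku^k \ . $$
The Catalan generating function gives $\sum_{k\geq1}\alpha_ku^k=(1-\sqrt{1-u})/2=\cE(x)$, which proves the claim for $n=\infty$. For finite $n$, recall that $2\alpha_ku^k$ is the probability that an unstopped vote is first tied at time $2k$. By the ballot theorem \cite[Ch.~III]{feller}, given $S_n$, the probability of no tie up to time $n$ is $|S_n|/n$. Thus $\E_\theta[\widehat\cE_n(x)]=\E_\theta[(1-|S_n|/n)/2]$, which is the expected minority fraction among $n$ calls. The bias is largest at $u=1$, and we recover the bound of \cite{nowak}:
$$0 \ \leq \ \cE(x)-\E_\theta[\widehat\cE_n(x)] \ \leq \ \sum_{k>n/2}\alpha_k \ = \ \frac12\binom{n}{n/2}2^{-n} \ \leq \ \frac1{\sqrt{2\pi n}} \ . $$

It remains to bound the second moment. Fix $0\leq j\leq\ell\leq k\leq n/2$. Let $g_t$, $t\geq2j$, solve \eqref{eq:rec} starting from a unit mass at $0$ at time $2j$. By the Markov property, $\E_\theta[H_jH_k]=u^kg_{2k}(0)/f_k$. Trivially $g_{2j}\preceq a_{2j}$, and therefore $g_{2\ell}\preceq a_{2\ell}$. This implies that $g_{2\ell}\leq (g_{2\ell}(0)/f_\ell)\,a_{2\ell}$ in every coordinate, and \eqref{eq:rec} carries this inequality forward to time $2k$. Using \eqref{eq:f},
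\begin{equation}\label{eq:pair}
\E_\theta[H_jH_k] \ \leq \ \frac{g_{2\ell}(0)}{f_\ell} \ \leq \ \frac{\P_0(S_{2\ell-2j}=0)}{f_\ell} \ \lesssim \ \frac1{s(2\ell)}\sqrt{\frac{\ell+1}{\ell-j+1}} \ .
\end{equation}
Take $\ell=k$ when $k\leq2j$, and $\ell=2j$ otherwise. Then
\begin{align*}
\E_\theta[\widehat\cE_n(x)^2] \ &\lesssim \ \sum_{k=1}^{n/2}\frac{k^{-3}}{s(2k)}\sum_{j=1}^k\sqrt{\frac{k+1}{k-j+1}} \ + \sum_{1\leq j<n/4}\frac{j^{-3/2}}{s(4j)}\sum_{k>2j}k^{-3/2}\\
&\lesssim \ \sum_{k=1}^{n/2}\frac1{k^2s(2k)} \ + \sum_{1\leq j<n/4}\frac1{j^2s(4j)} \ \lesssim \ V(n) \ .
\end{align*}
The $m$ terms of $\widehat\cE_n$ are independent and identically distributed, so its variance is at most $CV(n)/m$. Adding the squared bias completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
First consider the upper bound. If $m s(n)<e^3$, it follows from Theorem~\ref{thm:tie}. Otherwise let
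$$K=n/2 \ , \qquad L=\min\{K,\lfloor\tfrac13\log(m s(n))\rfloor\} \ , \qquad h=\lfloor K/L\rfloor \ . $$
We estimate most of the bias $\sum_{k>K}\alpha_ku^k$ from the same ties, using the Chebyshev approximation of monomials \cite{newman,sachdeva}. The Chebyshev polynomial $T_i$ is bounded by $1$ on $[-1,1]$, and its coefficients are at most $3^i$ in absolute value. The identity $(\cos\omega)^j=\E_0[\cos(\omega S_j)]$ says that $v^j=\E_0[T_{|S_j|}(v)]$. For $k=i+hj$ with $0\leq i<h$, define
$$P_k(u) \ := \ u^i\,\E_0\big[T_{|S_j|}(u^h);\ |S_j|<L\big] \ . $$
This polynomial has degree less than $hL\leq K$, and for $u\in[0,1]$,
$$|u^k-P_k(u)| \ \leq \ \P_0(|S_j|\geq L) \ \leq \ \min\{1,k/(hL^2)\} \ . $$
Write $\sum_{k>K}\alpha_kP_k(u)=\sum_{i=0}^Kc_iu^i$. The corrected estimator $\widehat\cE_n(x)+\sum_{i=0}^Kc_iH_i$ has absolute bias at most
$$\sum_{k\geq1}\alpha_k\min\{1,k/(hL^2)\} \ \lesssim \ (hL^2)^{-1/2} \ \lesssim \ (nL)^{-1/2} \ . $$
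Only exponents congruent to $k$ modulo $h$ occur in $P_k$, so
$$|c_i| \ \leq \ 3^L\sum_{k>K,\ k\equiv i \bmod h}\alpha_k \ \lesssim \ 3^L\big(K^{-3/2}+h^{-1}K^{-1/2}\big) \ \lesssim \ 3^LLK^{-3/2} \ . $$
By \eqref{eq:pair} with $\ell=k$, we have $\E_\theta[(\sum_{i=0}^KH_i)^2]\lesssim K^2/s(n)$. Averaging the corrected estimator over the $m$ logs therefore gives
$$R_m \ \lesssim \ \frac1{nL}+\frac{V(n)}m+\frac{9^LL^2}{n\,m s(n)} \ . $$
Since $m s(n)\geq e^{3L}$, the last term is $O(1/(nL))$. This is the upper bound in \eqref{eq:both}.

For lower bounds we use the two-point method \cite[Ch.~2]{tsybakov}. Every finitely supported distribution of $\theta$ on $[-1,1]$ arises from some $(\X,q,p)$, and it has $\cE=(1-\E|\theta|)/2$. Suppose that two such distributions have values of $\cE$ that differ by $\eta$, and let $\chi^2$ be the chi-square divergence between their laws for one log. The divergence for $m$ logs is $(1+\chi^2)^m-1$, and so
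\begin{equation}\label{eq:lecam}
m\chi^2\lesssim1 \qquad\text{implies}\qquad R_m\gtrsim\eta^2 \ .
\end{equation}
We also use the following fact \cite[Lemma~1]{cai}. For each integer $L\geq1$ there are two distributions on $[-1,1]$ whose first $L$ moments agree and whose mean absolute values differ by at least $c/L$, for an absolute $c>0$. By Carath\'eodory's theorem they can be taken to have finite support.

Let $L\leq t$, and scale these distributions by $\delta=\sqrt{L/(e^3t)}$ to obtain $\mu$ and $\mu'$. Their values of $\cE$ differ by $\gtrsim(tL)^{-1/2}$. Since $\E_0[\Lambda_t(\theta)\Lambda_t(\theta')]=(1+\theta\theta')^t$,
\begin{align*}
\E_0\Big[\Big(\int\Lambda_t\,d(\mu-\mu')\Big)^2\Big] \ &= \ \sum_{j=L+1}^t\binom tj\Big(\int\theta^j\,d(\mu-\mu')\Big)^2\\
&\leq \ 4\sum_{j=L+1}^t\Big(\frac{et\delta^2}{j}\Big)^j \ \leq \ e^{-2L}\,\one\{L<t\} \ .
\end{align*}
So the first $t$ responses under $\mu$ and $\mu'$ can be coupled to agree except with probability $e^{-L}\one\{L<t\}$. If they agree and $\tau<t$, the logs agree. The laws $P,P'$ of one log are thus within total variation distance
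$$\epsilon \ := \ s(t)+e^{-L}\,\one\{L<t\} \ . $$
Now compare $\bar\mu=(\mu+\mu')/2$ with $\bar\mu+w(\mu'-\mu)/2$, where $w=(1+m\epsilon)^{-1/2}$. Summing over logs,
$$\chi^2 \ = \ \frac{w^2}{2}\sum\frac{(P'-P)^2}{P'+P} \ \leq \ w^2\epsilon \ \leq \ \frac1m \ , $$
and \eqref{eq:lecam} yields
\begin{equation}\label{eq:lower}
R_m \ \gtrsim \ \frac{1}{tL\,(1+m\epsilon)} \ .
\end{equation}
The choice $L=\min\{t,\lceil\log m\rceil\}$ proves the lower bound in \eqref{eq:both}, and hence the one in \eqref{eq:Q}. For large $t$, the choice $L=\lceil2\log t\rceil$ gives
$$\liminf_{m\to\infty}\ mR_m \ \gtrsim \ \frac1{t\log t\,(s(t)+t^{-2})} \ . $$
If $\sum_ts(t)<\infty$, then $\liminf_t\, s(t)\,t\log t=0$, because $\sum_t1/(t\log t)$ diverges. So in that case $mR_m\to\infty$.

For the upper bound in \eqref{eq:Q}, let $n$ be the largest even number in $[2,m]$ with $s(n)\geq1/m$. If there is none, then $Q_m\geq1/4$ and the bound is trivial. For $t\leq n$ we have $1/(mts(t))\leq2Q_m$, so $V(n)/m\lesssim Q_m\log m$. Either $n+2>m$ or $s(n+2)<1/m$. Taking $t=1$ or $t=n+2$, respectively, in the definition of $Q_m$ shows that $1/n\lesssim Q_m$. Thus the uncorrected estimator of Theorem~\ref{thm:tie} already attains the bound.

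Finally we check \eqref{eq:lead}. Let $b_t=d\geq2$. Under $\P_0$, the process $\cos(\omega S_t)/(\cos\omega)^t$ is a martingale. Stopping it at $\min\{\tau,t\}$, with $\omega=\pi/(2d)$ and with $\omega=\pi/(3d)$, gives
$$e^{-2t/d^2} \ \leq \ \Big(\cos\frac\pi{2d}\Big)^t \ \leq \ s(t) \ \leq \ 2\Big(\cos\frac\pi{3d}\Big)^t \ \leq \ 2e^{-t/(2d^2)} \ . $$
The lower bound in \eqref{eq:lead} follows from \eqref{eq:both} with $t=1$ and with $t=\lceil2d^2\log m\rceil$. For the upper bound take $n=2\lceil(d^2\log m)/8\rceil$. Then $s(n)\gtrsim m^{-1/2}$, and splitting the sum at $t=d^2$ gives $V(n)\lesssim1+\sqrt m/d^2$. Substituting in \eqref{eq:both} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
The first step is to show that
\begin{equation}\label{eq:tail}
s(t) \ \asymp \ t^{-\beta} \ .
\end{equation}
For the exact boundary $z\sqrt t$ this tail is due to Breiman \cite{breiman}, and the fact that $z=1$ separates finite from infinite mean goes back to Blackwell and Freedman \cite{blackwell}. We give a proof that allows the $O(1)$ term in \eqref{eq:sqrt}.

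Let $\psi$ be the eigenfunction in \eqref{eq:eigen}, positive on $(-z,z)$ and extended to the real line by the differential equation. The function $U(t,y)=t^\beta\psi(y/\sqrt t)$ satisfies $\partial_tU+\frac12\partial_y^2U=0$. By Taylor's theorem, for $|y|=O(\sqrt t)$,
$$\tfrac12U(t+1,y+1)+\tfrac12U(t+1,y-1)-U(t,y) \ = \ O(t^{\beta-2}) \ . $$
On $\{\tau\geq t\}$ we have $|S_t|\leq z\sqrt t+O(1)$. On $\{\tau=t\}$ we have $|S_t|=z\sqrt t+O(1)$, and hence $U(t,S_t)=O(t^{\beta-1/2})$. So $G(t):=\E_0[U(t,S_t);\ \tau\geq t]$ satisfies
$$|G(t+1)-G(t)| \ \lesssim \ t^{\beta-2}s(t)+t^{\beta-1/2}\,\P_0(\tau=t) \ . $$
Summing gives $|G(t')-G(t)|\lesssim t^{\beta-1/2}s(t)$ for $t\leq t'\leq2t$.

Since $b_t>1$, every $s(t)$ is positive. By \eqref{eq:mono} and the central limit theorem, $\P_0(|S_t|\leq z\sqrt t/2\mid\tau\geq t)$ is bounded away from $0$ for large $t$. Also, on $\{\tau\geq t\}$ the value $\psi(S_t/\sqrt t)$ is bounded and its negative part is $O(t^{-1/2})$. Hence $G(t)\asymp t^\beta s(t)>0$ for large $t$. It follows that $G(t')/G(t)=1+O(t^{-1/2})$ for $t\leq t'\leq2t$. Multiplying these ratios along a doubling sequence shows that $G(t)\asymp1$ for large $t$, which proves \eqref{eq:tail}.

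By \eqref{eq:tail}, $V(n)$ has order $n^{\beta-1}$, $\log n$ or $1$ according as $\beta>1$, $\beta=1$ or $\beta<1$. The upper bounds on $R_m$ follow from Theorem~\ref{thm:tie}, with $n\asymp m^{1/\beta}$ in the first case and $n\asymp m$ in the other two. The bound $R_m\gtrsim1/m$ is \eqref{eq:both} with $t=1$.

For $\beta\geq1$ the lower bound \eqref{eq:both} loses a logarithm. To recover it we perturb a population of fair coins, at many scales at once when $\beta=1$. Fix an integer $r>\beta$. A generalized Vandermonde matrix with distinct positive nodes and distinct exponents is invertible, so there are $\lambda_1,\dots,\lambda_{r+1}$ with
$$\sum_i|\lambda_i|=1 \ , \qquad \sum_i\lambda_i\,i>0 \ , \qquad \sum_i\lambda_i\,i^{2\ell}=0 \quad (0\leq\ell<r) \ . $$
For $j\geq1$ put $\delta_j=2^{-j}/(r+1)$, and let $\nu_j$ be the signed measure with mass $\lambda_i/2$ at each of the points $\pm i\delta_j$. It annihilates polynomials of degree less than $2r$, and $\int|\theta|\,d\nu_j\asymp\delta_j$. Given finitely many weights $w_j\geq0$ with sum at most $1/2$, let $\mu$ be $\sum_jw_j|\nu_j|$ with the remaining mass placed at $0$, and let $\mu'=\mu+\sum_jw_j\nu_j$. Both are probability distributions, and their values of $\cE$ differ by
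$$\eta \ \asymp \ \sum_jw_j\delta_j \ . $$

Every log has $|S_\tau|\leq z'\sqrt\tau$ for a constant $z'$, and its likelihood ratio is $\Lambda_\tau(\theta)=(1-\theta^2)^{(\tau-|S_\tau|)/2}(1\pm\theta)^{|S_\tau|}$. For $\theta\in[-1,1]$ this gives
$$\Lambda_\tau(\theta) \ \leq \ \exp\big(-\tfrac12\theta^2\tau+\tfrac32z'|\theta|\sqrt\tau\big) \ \lesssim \ e^{-\theta^2\tau/4} \ . $$
For complex $\theta$ with $|\theta|\leq\tau^{-1/2}$ it gives $|\Lambda_\tau(\theta)|\leq e^{1/2+z'}$. By Cauchy's estimates, $\Lambda_\tau$ differs from its Taylor polynomial of degree $2r-1$ at $0$ by $O((\theta^2\tau)^r)$ for real $|\theta|\leq\tau^{-1/2}/2$. Use this expansion if $(r+1)\delta_j\leq\tau^{-1/2}/2$, and the previous display otherwise. In both cases
$$\Big|\int\Lambda_\tau\,d\nu_j\Big| \ \lesssim \ \phi(\delta_j^2\tau) \ , \qquad \phi(y):=\min\{y^r,1/y\} \ . $$
The sum $\sum_j\phi(\delta_j^2\tau)$ is bounded uniformly in $\tau$. By \eqref{eq:tail} and $r>\beta$,
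$$\E_0[\phi(\delta^2\tau)] \ \leq \ \E_0[\min\{(\delta^2\tau)^r,1\}] \ \lesssim \ \delta^{2\beta} \ . $$
Since $\mu$ has mass at least $1/2$ at $0$, the Cauchy--Schwarz inequality now bounds the divergence of a log under $\mu'$ from a log under $\mu$:
$$\chi^2 \ \leq \ 2\,\E_0\Big[\Big(\sum_jw_j\int\Lambda_\tau\,d\nu_j\Big)^2\Big] \ \lesssim \ \sum_jw_j^2\,\E_0[\phi(\delta_j^2\tau)] \ \lesssim \ \sum_jw_j^2\,\delta_j^{2\beta} \ . $$
If $\beta>1$, use a single scale $\delta_j\asymp m^{-1/(2\beta)}$ with $w_j=1/2$. Then $m\chi^2\lesssim1$ and $\eta^2\asymp m^{-1/\beta}$. If $\beta=1$, let $J=\lceil\frac12\log_2m\rceil$ and $w_j=2^j/(8\sqrt{mJ})$ for $1\leq j\leq J$. Then $\sum_jw_j\leq1/2$, $m\chi^2\lesssim1$ and $\eta^2\asymp J/m$. In both cases \eqref{eq:lecam} gives the stated lower bound on $R_m$.

We turn to the budget. Write $R_{m,N}$ for the minimax risk with cap $N$. A cap amounts to setting $b_N=0$, which leaves $s(t)$ unchanged for $t\leq N$ and makes $s(N+1)=0$. A capped log is a function of the uncapped one, so $R_{m,N}\geq R_m$. Risks do not increase with $m$, and the budget forces $m\leq B$. With \eqref{eq:both} at $t=N+1$, we obtain
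\begin{equation}\label{eq:cap}
R_{m,N} \ \gtrsim \ R_m+\frac1{N\log B} \ .
\end{equation}

If $\beta>1$, the cost per prompt is bounded even without a cap. So $m\asymp B$ is affordable and $R^*(B)\asymp B^{-1/\beta}$.

If $\beta=1$, the cost per prompt has order $\log(eN)$. Theorem~\ref{thm:tie} with $n=N\asymp B$ and $m\asymp B/\log B$ gives risk $O((\log B)^2/B)$. Conversely, if $N\leq\sqrt B$, then the second term of \eqref{eq:cap} is of larger order than this. If $N>\sqrt B$, then $m\lesssim B/\log B$ and the first term is $\gtrsim(\log B)^2/B$.

If $\beta<1$, the cost per prompt has order $N^{1-\beta}$, and \eqref{eq:cap} gives
$$R_{m,N} \ \gtrsim \ \frac{N^{1-\beta}}B+\frac1{N\log B} \ \gtrsim \ \big(B(\log B)^{1-\beta}\big)^{-1/(2-\beta)} \ . $$
To attain this, take an even $N\asymp(B/\log B)^{1/(2-\beta)}$ and $m\asymp B/N^{1-\beta}\asymp N\log B$. Then $V(N)\lesssim1$ and $\log(m s(N))\asymp\log B$, so the upper bound in \eqref{eq:both} with $n=N$ matches.
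\end{proof}

\paragraph{Possible Extensions.}
The results remain true if the system stores only the final vote counts. Given $(\tau,S_\tau)$, all admissible logs are equally likely for every $p$, so each estimator can be replaced by its conditional average without increasing its risk. Three further questions are not settled here: (i) the rates for rules that depend on the \emph{order} of the responses, such as stopping after a run of agreeing answers, where the tie estimator keeps its mean as long as $D_k>0$ but the variance argument does not apply; (ii) whether the transition stays at $\Phi(1)$ for \emph{multi-class} responses; and (iii) the leading constants in Theorem~\ref{thm:sqrt}, which would show how large $B$ must be for the differences between levels to matter in practice.

\end{document}
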